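\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{example}{Example}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\E}{\mathbb{E}}

\title{Influence, Bias, Bases and the Approximation Ratio\\ of Greedy Searches for MaxCon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suter, Tennakoon, Zhang, Chin and Bab-Hadiashar proposed two algorithms for Maximum Consensus (MaxCon). Both repeatedly delete a data point of largest $q$-weighted influence. The first chooses among all points, and the second only among the points of a basis. This paper asks how many points each algorithm discards when the influences are exact, the model has $p$ parameters, and the optimum discards $k$ of the $N$ points.

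With the proposed bias $q=(p+3)/N$, the worst-case ratio of the first algorithm to the optimum is asymptotically $(p-1)\ln(N/k)$. The second can discard all but a bounded number of points although $k$ is bounded, even in line fitting. With $q=1/2$ and $k\to\infty$, the ratio is $p\ln2+O(1)$ for the first algorithm and $\Theta(2^p)$ for the second. The upper bounds hold for all thresholded LP-type problems, with no assumption on the data. The lower bounds hold for linear regression and survive local expansion.
\end{abstract}

\section{Introduction}

Maximum Consensus (MaxCon) asks for a largest set of data points that one model fits within a given tolerance. Such sets are called feasible. Suter et al.\ \cite{suter} observed that infeasibility is a Monotone Boolean Function on the subsets of the data, and that its influences can guide a search down the Boolean Cube. One deletes a point of largest influence, recomputes, and stops at the first feasible set.

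Their implementation makes two economies. Subsets are sampled near the bottom of the cube: each of the $N$ points is kept with probability $q=(p+3)/N$, where $p$ is the number of model parameters. Also, while their First Algorithm (BMF-maxcon-max) compares the influences of all points, their Second Algorithm (BMF-maxcon-L$\infty$) compares only the $p+1$ points in the basis of the $L_\infty$ fit, since one of these must be an outlier.

The supporting theory concerns the order of the influences at a single moment. For ``ideal'' structures, outliers have more influence than inliers \cite{suter,tennakoon}, and this persists for weighted influences \cite{zhang}. The Second Algorithm is the main method of \cite{tennakoon}, and influences are also used in quantum robust fitting \cite{quantum}. As far as we know, none of this work bounds the quality of the final answer on arbitrary data.

We therefore ask: {\em if the influences were known exactly, how many points would each algorithm discard, compared with the number $k$ that must be discarded?} The answer, for $p\ge2$, shows that both economies have a price.

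\begin{center}
\begin{tabular}{lll}
\toprule
Worst-case ratio & First Algorithm & Second Algorithm\\
\midrule
$q=(p+3)/N$ & $\sim(p-1)\ln(N/k)$ as $k,\,N/k\to\infty$ & of order $N$, with $k$ bounded\\
$q=1/2$, $k\to\infty$ & $p\ln2+O(1)$ & $\Theta(2^p)$\\
\bottomrule
\end{tabular}
\end{center}

The natural benchmark is deletion of the whole basis at each step \cite{sim}, which has ratio at most $p+1$. For every fixed $q$ and large $k$, the First Algorithm has a strictly better guarantee. (Quite different methods reach ratio $1+\eta$ for linear constraints in fixed dimension \cite{aronov}. Our subject is what influence achieves.)

Several ideas are borrowed. Repeatedly fixing a most influential variable is a classical device \cite{kkl}. Blanc, Koch, Lange and Tan \cite{blanc} show that, with a bias retuned at each step, it finds a certificate of size $O(C^3)$ for a monotone function of certificate complexity $C$. There $C$ is a maximum over all inputs, whereas our $k$ is the size of the smallest certificate of feasibility. Our logarithmic bounds follow the pattern of the analysis of greedy set cover \cite{johnson,lovasz}. The LP-type structure enters through the sampling lemma of G\"artner and Welzl \cite{gw}.

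A small picture shows what can go wrong. Fit a line with vertical tolerance $\epsilon$, and let $\delta>0$ be small. Put two points at $(\pm1,-\epsilon-\delta)$, a fixed number of points at $(0,-\epsilon)$, and a huge cluster just above $(0,\epsilon)$. The cluster is the structure we want. The basis consists of the two outer points and the top point of the cluster, so it does contain an outlier. But an outer point matters only when its partner is also sampled, and it turns out to have less influence than the cluster point. The Second Algorithm deletes the entire cluster, without once examining the points at $(0,-\epsilon)$.

\section{Outline}

Section \ref{theory} interprets both algorithms as greedy maximisation of the probability that a random subset is feasible, and gives three ways of finding a point whose deletion raises this probability. Section \ref{upper} turns these into guarantees. Section \ref{lower} constructs regression data that come close to the guarantees, first for small bias and then for fixed bias.

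\section{LP-Type Problems, Influence and the Probability of Feasibility}
\label{theory}

\subsection{Problem Definition and Notation}

Let $V$ be a set of $N$ data points. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. Throughout, $p\ge1$ and $d=p+1$.

\begin{definition}
An {\em LP-type problem} of combinatorial dimension at most $d$ \cite{msw} is a map $w$ from the subsets of $V$ to a totally ordered set such that:
\begin{enumerate}
\item $A\subseteq B$ implies $w(A)\le w(B)$;
\item if $A\subseteq B$, $w(A)=w(B)$ and $w(B+i)>w(B)$, then $w(A+i)>w(A)$;
\item every set has a subset of size at most $d$ with the same value.
\end{enumerate}
Given a threshold above $w(\emptyset)$, a set is {\em feasible} if its value is below the threshold.
\end{definition}

This covers every model in which the parameters fitting point $i$ form a closed convex set $K_i\subseteq\mathbb{R}^p$ (cf.\ \cite{amenta}). Let $w(S)$ be the least Euclidean norm of a point of $\bigcap_{i\in S}K_i$, or $\infty$ if there is none, and use the threshold $\infty$. The second axiom holds because the point of least norm is unique. The third follows from Helly's theorem, applied to the sets $K_i$ and the open ball of radius $w(S)$. In {\em linear regression} the data are pairs $(a_i,b_i)$, repetitions allowed, and $K_i=\{\theta:|a_i\cdot\theta-b_i|\le\epsilon\}$.

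For $W\subseteq V$, let $\tau(W)$ be the least number of deletions that make $W$ feasible. The {\em number of outliers} is $k=\tau(V)$, and we assume $k\ge1$.

Fix a bias $q\in(0,1)$ and put $\lambda=q/(1-q)$, so that $1+\lambda=1/(1-q)$. Let $S$ contain each point of $W$ independently with probability $q$, and define
\begin{align*}
P(W)&=\Pr[S\text{ is feasible}],\qquad Q(W)=1-P(W),\\
\Inf_i(W)&=\Pr[S-i\text{ is feasible and }S+i\text{ is not}].
\end{align*}
Up to a constant factor, $\Inf_i$ is the quantity estimated in \cite{suter}. We omit $W$ when it is clear.

\begin{definition}
Both algorithms start with $W=V$ and delete one point at a time until $W$ is feasible. The {\em First Algorithm} deletes a point of $W$ maximising $\Inf_i(W)$. The {\em Second Algorithm} maximises $\Inf_i(W)$ only over a basis, an infeasible subset of $W$ with at most $d$ points. In regression this is the basis of the $L_\infty$ fit. Finally, {\em local expansion} enlarges $W$ to a maximal feasible set. The {\em loss} is the number of points outside that set.
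\end{definition}

All our results hold however ties are broken and however the local expansion is carried out.

\subsection{Influence Is a Gain in Feasibility}

Define the {\em gain} of $i\in W$ to be $\gamma_i=P(W-i)/P(W)$. Conditioning on whether $i\in S$ gives
\begin{equation}\label{gain}
P(W-i)=P(W)+q\Inf_i(W),\qquad
\gamma_i=1+\lambda\Pr[S+i\text{ is infeasible}\mid S\text{ is feasible}].
\end{equation}
For the second identity, note that $S$ is feasible and $S+i$ infeasible with probability $(1-q)\Inf_i$.

Thus the point of largest influence is the point of largest gain, and $P$ never decreases during a run. At the end $P=1$. A sample that avoids an optimal set of outliers is feasible, so
\begin{equation}\label{start}
P(W)\ge(1+\lambda)^{-\tau(W)}.
\end{equation}
A lower bound on the gains therefore bounds the number of steps.

\subsection{Where Influential Points Can Be Found}

In this subsection $W$ is infeasible and $\tau=\tau(W)$. We look first inside a single basis.

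\begin{lemma}\label{basis}
Every infeasible $B\subseteq W$ with $|B|\le d$ contains a point with $\gamma_i\ge1/(1-q^d)$.
\end{lemma}

\begin{proof}
Let $h=|B|$ and $J=|B\setminus S|$. The probability that $S$ is feasible given $J=j$ is zero for $j=0$ and nondecreasing in $j$. Hence
\[
(1-q)\sum_{i\in B}\gamma_i=\E[J\mid S\text{ is feasible}]\ge\E[J\mid J\ge1]=\frac{h(1-q)}{1-q^h}.
\]
So the average gain in $B$ is at least $1/(1-q^h)\ge1/(1-q^d)$.
\end{proof}

Next we look among the true outliers.

\begin{lemma}\label{outliers}
Some $i\in W$ has $q\Inf_i\ge(1-q)^{\tau}Q/\tau$.
\end{lemma}

\begin{proof}
Let $W\setminus O$ be feasible, with $|O|=\tau$. Given $S\setminus O$, the indicator of infeasibility is a function $g$ of $S\cap O$, and $\Pr[g=0]\ge(1-q)^\tau$. The Poincar\'e inequality for the $q$-biased cube \cite[Chapter 8]{odonnell} gives
\[
q(1-q)\sum_{i\in O}\Pr[\text{flipping $i$ changes }g]\ge\operatorname{Var}(g)\ge(1-q)^\tau\Pr[g=1].
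\]
Average over $S\setminus O$ and take the largest of the $\tau$ terms.
\end{proof}

Finally we look across many disjoint bases at once. When $\tau$ is large, this replaces the excess gain of about $q^d$ in Lemma \ref{basis} by about $\lambda/d$.

\begin{lemma}\label{sampling}
\textup{(a)} Some $i\in W$ has $\gamma_i\ge1+\lambda/d-d/\tau$.\quad
\textup{(b)} $Q\ge\frac12\min\{1,\,q\tau/(2d)\}^d$.
\end{lemma}

\begin{proof}
Let $\viol(S)=\{i\in W:w(S+i)>w(S)\}$. By the second axiom, adding the non-violators to $S$ one at a time does not change its value. So if $S$ is feasible, then $W\setminus\viol(S)$ is feasible. In that case $\viol(S)$ meets every infeasible subset of $W$ and has at least $\tau$ points.

By the third axiom, a set $A$ has at most $d$ points $i$ with $w(A-i)<w(A)$. Adding a point to a set multiplies its probability by $\lambda$. Counting the pairs $(S+i,i)$, as in \cite{gw}, gives for every family $\mathcal A$ of subsets of $W$
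\begin{equation}\label{gwineq}
\lambda\,\E\,\#\{i\in\viol(S):S+i\in\mathcal A\}\le d\,\Pr[S\in\mathcal A].
\end{equation}

(a) Take a maximal collection of disjoint minimal infeasible subsets of $W$. Suppose it has $\nu$ members, with union $U$. Then $W\setminus U$ is feasible, so $\tau\le|U|\le d\nu$. Every feasible $S$ has at least $\nu$ violators in $U$. Apply \eqref{gwineq} to the family of feasible sets. Given that $S$ is feasible, on average at most $d/\lambda$ violators $i$ leave $S+i$ feasible. By \eqref{gain},
\[
\sum_{i\in U}(\gamma_i-1)\ge\lambda\nu-d.
\]
There are at most $d\nu$ terms, all nonnegative. One of them is at least $\lambda/d-1/\nu\ge\lambda/d-d/\tau$.

(b) Choose $q'$ with $q'/(1-q')=2d/\tau$, and apply \eqref{gwineq} at bias $q'$ to the family of all sets. Since feasible sets have at least $\tau$ violators, a $q'$-sample is feasible with probability at most $1/2$. If $q\ge q'$, we are done by monotonicity. Otherwise obtain a $q$-sample by keeping each point of a $q'$-sample with probability $q/q'\ge q\tau/(2d)$. A minimal infeasible subset survives with probability at least $(q/q')^d$.
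\end{proof}

\section{What Influence Guarantees for MaxCon}
\label{upper}

For integers $h\ge1$ define
\[
\rho_h=\frac{\ln(1+\lambda)}{\ln(1+\lambda/h)},\qquad
R_h=\frac{\ln(1+\lambda)}{-\ln(1-q^h)}.
\]
By concavity of the logarithm, $\rho_h<h$ for $h\ge2$. The proofs below bound the number of deletions, which is at least the loss.

\subsection{Both Algorithms}

\begin{theorem}\label{both}
Each algorithm stops after at most $R_{p+1}k$ deletions.
\end{theorem}

\begin{proof}
By Lemma \ref{basis}, every step multiplies $P$ by at least $1/(1-q^d)$. Now use \eqref{start}.
\end{proof}

\subsection{First Algorithm - Fixed Bias}

\begin{theorem}\label{fixed}
The First Algorithm has loss at most $\rho_{p+1}k+O(\ln(k+1))$, where the implied constant depends only on $p$ and $q$.
\end{theorem}

\begin{proof}
Put $D=-\ln P$ and $a=\ln(1+\lambda/d)$. By \eqref{start}, $D\le\lambda\tau$. Consider a step that starts with $D\ge2d^2$, and let $x=d^2/D\le1/2$. By Lemma \ref{sampling}(a) the gain is at least $1+(1-x)\lambda/d$. By concavity, $D$ falls by at least $(1-x)a$.

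The function $\Psi(D)=D+2d^2\ln D$ is concave and has derivative $1+2x$ at the starting value. So the step lowers $\Psi$ by at least $(1+2x)(1-x)a\ge a$. If there are any such steps, there are therefore at most $1+\Psi(D_0)/a$ of them, where $D_0\le k\ln(1+\lambda)$ is the initial value of $D$.

Once $D<2d^2$, Lemma \ref{basis} leaves at most $2d^2q^{-d}$ further steps.
\end{proof}

\subsection{First Algorithm - Arbitrary Bias}

When $q$ may depend on the data, the relevant quantity is $qk$, the expected number of outliers in a sample. Write $\ln^+x=\max\{0,\ln x\}$.

\begin{theorem}\label{any}
There is a constant $C_p$ such that, for every $q$, the First Algorithm has loss at most
\[
k\Big((p-1)\ln^+\frac1{qk}+C_p\Big).
\]
\end{theorem}

\begin{proof}
Put $x=qk$. We classify each step by the values of $\tau$ and $Q$ at its start. Neither quantity ever increases.

{\em Steps with $\lambda\tau\ge2d^2$.} By Lemma \ref{sampling}(a), the gain is at least $1+\lambda/(2d)\ge(1+\lambda)^{1/(2d)}$. By \eqref{start} there are at most $2dk$ such steps.

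{\em Steps with $\lambda\tau<2d^2$ and $Q\le(2x)^d$.} Here $(1-q)^\tau\ge\kappa$, where $\kappa=e^{-2d^2}$. By Lemma \ref{outliers}, the step multiplies $Q$ by at most $1-\kappa/\tau$, and so multiplies $Q^{1/d}$ by at most $1-\kappa/(d\tau)$. Since $q\tau<2d^2$, Lemma \ref{sampling}(b) gives $Q^{1/d}\ge q\tau/(4d^2)$. Hence $Q^{1/d}$ falls by at least $\kappa q/(4d^3)$. It is at most $2qk$ at the first such step, so there are at most $8d^3k/\kappa$ of them.

{\em Steps with $Q>(2x)^d$.} These occur only if $x<1/2$. By Lemma \ref{outliers}, the deleted point $i$ satisfies
\begin{equation}\label{shrink}
q\Inf_i\ge(1-x)Q/k.
\end{equation}
Fix an optimal set $O$ of outliers of $V$. At most $k$ steps delete a point of $O$. A point $i\notin O$ can change feasibility only if $S$ meets $O$, so $\Inf_i\le x$, and then \eqref{shrink} forces $Q\le2x^2$. Thus the remaining steps all start with $(2x)^d<Q\le2x^2$. By \eqref{shrink}, each multiplies $Q$ by at most $e^{-(1-x)/k}$. Their number is at most
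\[
1+\frac{k(d-2)\ln(1/x)}{1-x}\le1+k(p-1)\big(\ln(1/x)+1\big),
\]
using $1/(1-x)\le1+2x$ and $2x\ln(1/x)\le1$. Adding the three counts proves the theorem.
\end{proof}

\section{Worst Case Data}
\label{lower}

\subsection{From Linear Inequalities to Regression}

It is easiest to describe the examples as systems of inequalities $a_i\cdot\varphi\le c_i$ in $\mathbb{R}^p$. Call $e_i(\varphi)=a_i\cdot\varphi-c_i$ the {\em excess} of inequality $i$. An inequality written with $\ge$ is first multiplied by $-1$.

\begin{lemma}\label{real}
For all small $\delta>0$, the feasible subsets of the regression data $(a_i,\delta c_i-\epsilon)$ are exactly the solvable subsystems. Moreover, if $\max_{i\in W}e_i$ has a unique minimiser $\varphi$, then $\delta\varphi$ is the unique $L_\infty$ fit to $W$, and its points of largest residual are those of largest excess.
\end{lemma}

\begin{proof}
The residual of point $i$ at the model $\delta\varphi$ is $|\epsilon+\delta e_i(\varphi)|$. This is at least $\epsilon+\delta e_i(\varphi)$, with equality if $\delta|e_i(\varphi)|\le\epsilon$. List one solution of each solvable subsystem, and all the unique minimisers. The list is finite, so for small $\delta$ equality holds for all $i$ at every listed point. Both claims follow.
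\end{proof}

From now on we identify inequalities with data points. Each example has a {\em clock}: a sequence of parallel inequalities with levels $y_1>\dots>y_T$, which the algorithm is led to delete in order.

\subsection{Second Algorithm - Small Bias Can Lose Almost Everything}

\begin{theorem}\label{collapse}
Let $p\ge2$ and $q=(p+3)/N$. Put $c=1024$ if $p=2$, and $c=1$ if $p\ge3$. For all large $N$ there are regression data with $k\le c+1$ on which the Second Algorithm returns only $c+p$ points.
\end{theorem}

\begin{proof}
Use variables $\theta_1,\dots,\theta_p$ with mean $\mu$. The data are the $p$ {\em decoys} $\theta_j\le-1$, then $c$ copies of $\mu\le0$, and a clock of $N-c-p$ inequalities $\mu\ge y_t$ with distinct positive levels. A set is infeasible exactly when it contains a clock point together with either a copy of $\mu\le0$ or all the decoys. In particular $k\le c+1$.

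Suppose only clock points have been deleted, and $y$ is the highest remaining level. The largest excess is minimised only at $\theta_1=\dots=\theta_p=(y-1)/2$. There the decoys and the highest clock point have excess $(y+1)/2$, and all other points have less. These $p+1$ points form the basis.

A decoy has influence at most $q^{p-1}(1-q)^c$. A clock point changes feasibility whenever the sample contains no other clock point and exactly one copy of $\mu\le0$. Since $1-q\ge4^{-q}$ for $q\le1/2$, its influence is at least $4^{-(p+3)}cq(1-q)^{c-1}$. For large $N$ this exceeds the influence of a decoy. So the whole clock is deleted, and none of it can be restored.
\end{proof}

\begin{example}
For $p=2$, let $\theta_1$ and $\theta_2$ be the heights of a line at abscissae $-1$ and $1$. Then $\mu$ is its height at $0$, and Lemma \ref{real} produces the line fitting data of the introduction.
\end{example}

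\subsection{First Algorithm - The Logarithm Is Necessary}

\begin{theorem}\label{loglower}
Let $p\ge2$. There are constants $c_p,C'_p>0$ such that, if $k\ge2$, $qk\le c_p$ and $N\ge(p+1)/q$, then some regression data of size $N$ with $k$ outliers give the First Algorithm a loss of at least
\[
(k-1)\Big((p-1)\ln\frac1{qk}-C'_p\Big).
\]
\end{theorem}

\begin{proof}
Put $m=p-1$ and $n=\lfloor1/q\rfloor$, taking $c_p$ small enough that $n\ge2mk$. Use variables $\theta_1,\dots,\theta_m,z$ and the following data:
\begin{itemize}
\item a set $O$ of $k$ copies of $z\le0$;
\item for each $j$, a {\em ruler} consisting of the inequalities $\theta_j\le s$ for $s=0,\dots,n-1$;
\item a clock $z+\theta_1+\dots+\theta_m\ge y_t$, with integer levels $n=y_1>\dots>y_T\ge2mk$ chosen below.
\end{itemize}
These are at most $(m+2)n\le N$ points. Pad with copies of $\theta_1\le n$, which never affect feasibility.

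Let $u_j$ be the lowest sampled level of ruler $j$, or $\infty$ if there is none. A sample is infeasible exactly when it meets $O$ and contains a clock point of level above $\sum_ju_j$.

{\em Choosing the levels.} For integers $1\le y\le n$, let $G(y)=\Pr[\sum_ju_j<y]$. This is the probability of at least $m$ successes in $y+m-1$ trials of success probability $q$, so it is strictly increasing in $y$. On that event, a random choice of $m$ successes is a uniformly random $m$-subset of the trials. A union bound over the last $y-y'$ trials gives
\begin{equation}\label{smooth}
G(y')\ge\Big(1-\frac{m(y-y')}{y}\Big)G(y)\qquad(1\le y'\le y\le n).
\end{equation}
Let $y_{t+1}$ be the largest integer $y\ge2mk$ with $G(y)\le(1-1/k)G(y_t)$. Stop at $t=T$ when there is none.

By \eqref{smooth}, $y_{t+1}\le(1-1/(mk))y_t$. Hence $\sum_t1/y_t\le mk/y_T\le1/2$. By maximality of $y_{t+1}$ and \eqref{smooth} again,
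\[
G(y_{t+1})\ge(1-m/y_{t+1})(1-1/k)G(y_t).
\]
Also $G(2mk)>(1-1/k)G(y_T)$. Multiplying these inequalities, and using $1-v\ge e^{-2v}$ for $0\le v\le1/2$, we get
\[
G(2mk)\ge e^{-m}(1-1/k)^T\,G(n).
\]
Now $G(2mk)\le(2mkq)^m$, whereas $G(n)\ge(1-(1-q)^{\lfloor n/m\rfloor})^m\ge(1-e^{-1/(4m)})^m$. Since $-\ln(1-1/k)\le1/(k-1)$, it follows that
\[
T\ge(k-1)\big(m\ln(1/(qk))-C'_p\big).
\]
For small $c_p$ this gives $T\ge k$. There are then $k$ disjoint infeasible sets: for $1\le t\le k$ take the $t$-th point of $O$, the $t$-th clock point and level $t-1$ of every ruler. Deleting $O$ leaves a feasible set, so the number of outliers is exactly $k$.

{\em The run.} Suppose that precisely the first $t-1$ clock points have been deleted. Then
\[
Q=\big(1-(1-q)^k\big)\sum_{s=t}^Tq(1-q)^{s-t}G(y_s).
\]
We compare the possible deletions.
\begin{itemize}
\item Deleting a point of $O$ multiplies $Q$ by at least $1-1/k$, by concavity of $r\mapsto1-(1-q)^r$.
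\item Deleting a ruler point replaces each $G(y_s)$ by at least $G(y_s-1)$. By \eqref{smooth}, it multiplies $Q$ by at least $1-1/(2k)$.
\item Deleting clock point $t$ replaces each $G(y_s)$ by $G(y_{s+1})$ and removes the last term. It multiplies $Q$ by strictly less than $1-1/k$.
\item Deleting a later clock point leaves a strictly larger $Q$ than deleting point $t$.
\end{itemize}
So the algorithm deletes the whole clock in order and then stops. No clock point can be restored, and the loss is $T$.
\end{proof}

For $p=2$ these are again line fitting data: take $z$ and $\theta_1$ to be the heights of the line at $\pm1$, and divide the clock inequalities by $2$. Together with Theorem \ref{any} we obtain the following.

\begin{corollary}
Fix $p\ge2$ and let $q=(p+3)/N$. As $k\to\infty$ and $N/k\to\infty$, the worst-case loss of the First Algorithm is $(1+o(1))(p-1)\,k\ln(N/k)$.
\end{corollary}

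\subsection{Both Algorithms - Fixed Bias}

Define the {\em asymptotic ratio} of an algorithm to be the upper limit, as $k\to\infty$, of its worst loss on regression data with $p$ parameters and $k$ outliers, divided by $k$.

\begin{theorem}\label{ratio}
For fixed $p\ge2$ and $q$, the asymptotic ratio of the First Algorithm lies in $[\rho_{p-1},\rho_{p+1}]$, and that of the Second Algorithm lies in $[R_{p-1},R_{p+1}]$.
\end{theorem}

The upper bounds are Theorems \ref{fixed} and \ref{both}. Since $\rho_1=R_1=1$, we may assume $m=p-1\ge2$ for the lower bounds.

We need a clock whose gain stays just above that of its competitors at every step. With fixed $q$ a ruler alone is too coarse, since moving one level changes a probability by the factor $1+\lambda$. We spend one parameter on interpolating between the levels. Below, $n\to\infty$, and implied constants may depend on everything except $n$ and the time $t$.

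\subsubsection{A Slow Clock}

For an integer $M$, consider these inequalities in two variables $\sigma$ and $z$:
\begin{align*}
\text{ruler:}&\quad\sigma\le s+z&&(s=0,\dots,n-1),\\
\text{dial:}&\quad z\le l/M\ \text{ and }\ z\ge l/M&&(l=1,\dots,M;\ 2M\text{ points}),\\
\text{cap:}&\quad z\le1&&(2n\text{ copies}),\\
\text{clock:}&\quad\sigma\ge y_t&&(t=1,\dots,T).
\end{align*}
Let $u$ be the lowest sampled level of the ruler, or $\infty$. Let $\ell$ be the least $l$ for which the dial point $z\le l/M$ is sampled, or $M$ if there is none. Call the dial {\em consistent} if no point $z\ge l/M$ with $l>\ell$ is sampled. A sample that meets the cap and has highest clock level $y$ is feasible exactly when
\begin{equation}\label{cond}
\text{the dial is consistent and }u+\ell/M\ge y.
\end{equation}
For $0<y\le n$ put
\[
F(y)=\Pr[u+\ell/M\ge y\mid\text{consistent}]=\E\big[(1-q)^{\lceil y-\ell/M\rceil}\mid\text{consistent}\big].
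\]
If clock points $t,\dots,T$ remain, the probability that the sample meets the clock and satisfies \eqref{cond} is $\Pr[\text{consistent}]\cdot\Phi_t$, where
\[
\Phi_t=\sum_{s=t}^Tq(1-q)^{s-t}F(y_s).
\]

\begin{lemma}\label{clock}
Let $1<g<g'<1+\lambda$. There is an $M$ such that, for all large $n$, one can choose multiples $n=y_1>\dots>y_T>1$ of $1/M$ with
\[
T\ge(n-2)\ln(1+\lambda)/\ln g'
\]
and with the following properties, uniformly for $t\le T-n^{2/3}$:
\begin{enumerate}
\item $\Phi_{t+1}\ge(g-o(1))\Phi_t$;
\item the sample misses the cap, or misses all of clock points $t,\dots,T$, with probability at most $e^{-\Omega(n^{2/3})}\Phi_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability that $\ell=l$ and the dial is consistent is $q(1-q)^{M-1}$ for $l<M$, and $(1-q)^{M-1}$ for $l=M$. So, given consistency, each value of $\ell$ has probability at most $1/(qM)$.

The exponents $\lceil y-\ell/M\rceil$ differ by at most one as $\ell$ varies. Lowering $y$ by $1/M$ lowers exactly one of them, by one. It therefore multiplies $F$ by at most $1+\lambda(1+\lambda)/(qM)$. Choose $M$ so that this is at most $g'/g$.

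While $y_t>2$, let $y_{t+1}$ be the largest multiple of $1/M$ with $F(y_{t+1})\ge gF(y_t)$. Since $F(y-1)=(1+\lambda)F(y)$ for $y>1$, we have $y_t-1\le y_{t+1}<y_t$. The process ends with $1<y_T\le2$, and
\[
g\le F(y_{t+1})/F(y_t)\le g'.
\]
The bound on $T$ follows from $F(y_T)/F(n)\ge(1+\lambda)^{n-2}$.

Next, $\Phi_t\ge qF(y_t)\ge q(1-q)^2(g')^{-(T-t)}$. As $g'(1-q)<1$, this gives $(1-q)^{T-t}\le e^{-\Omega(n^{2/3})}\Phi_t$. Together with $\Phi_t\ge qF(n)\ge q(1-q)^n$, it proves the second property. Comparing terms gives $\Phi_{t+1}\ge g\,(\Phi_t-(1-q)^{T-t})$, which proves the first.
\end{proof}

Both constructions use the $p$ variables $\theta_1,\dots,\theta_m,z$, with $\sigma=\theta_1+\dots+\theta_m$. Let $W_t$ be the data without the first $t-1$ clock points. We show that, for $t\le T-n^{2/3}$, the algorithm passes from $W_t$ to $W_{t+1}$.

\subsubsection{Data for the Second Algorithm}

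Choose $1/(1-q^m)<g<g'<1+\lambda$. Take the ruler, dial, cap and clock of Lemma \ref{clock}, and add the $m$ decoys $\theta_j\le z-1$.

The excesses of the decoys, one cap point and clock point $t$ satisfy the identity
\[
\sum_{j=1}^m(\theta_j-z+1)+m(z-1)+(y_t-\sigma)=y_t.
\]
So the largest of these $p+1$ excesses is at least $y_t/(2m+1)$. Equality holds at exactly one model, where all of them are equal. Later clock points have smaller excess there. Multiply the ruler, the dial and all other cap inequalities by a positive number so small that they too have smaller excess at each of these $T$ models. This does not change feasibility. The basis of $W_t$ now consists of the decoys, one cap point and clock point $t$.

Call a sample {\em regular} if it meets both the cap and the clock. A regular sample is feasible exactly when it satisfies \eqref{cond} and omits a decoy. Indeed, all the decoys together force $\sigma\le0$, while any $m-1$ of them leave $\sigma$ and $z$ free. So regular feasible samples have probability $b\,\Phi_t$, where $b=\Theta(1)$ does not depend on $t$. By Lemma \ref{clock}, $P(W_t)=(1+o(1))\,b\,\Phi_t$, and clock point $t$ has gain at least $g-o(1)$.

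By \eqref{gain}, the cap point has gain $1+o(1)$, and each decoy has gain
\[
1+\lambda\,\frac{q^{m-1}(1-q)}{1-q^m}+o(1)=\frac1{1-q^m}+o(1).
\]
For large $n$, clock point $t$ is therefore deleted.

Deleting the ruler, the dial and one decoy makes the full data feasible, so $k\le n+O(1)$.

\subsubsection{Data for the First Algorithm}

Here every point competes with the clock, so we spread the influence of the ruler and dial over $m$ symmetric groups. Choose $1+\lambda/m<g<g'<1+\lambda$, and put $L=\lceil n^{1/3}\rceil$. Take the cap and clock of Lemma \ref{clock}. For $j=1,\dots,m$, let group $j$ consist of
\begin{align*}
\text{locks:}&\quad\theta_j\le0&&(L\text{ copies}),\\
\text{ruler:}&\quad\theta_j\le s+z&&(s=0,\dots,n-1),\\
\text{dial:}&\quad z\le l/M+(\sigma-\theta_j)\ \text{ and }\ z\ge l/M-(\sigma-\theta_j)&&(l=1,\dots,M).
\end{align*}
Define $u_j$, $\ell_j$ and consistency for each group as before. A group is {\em open} if none of its locks is sampled. A sample is {\em regular of type $j$} if it meets the cap and the clock, and $j$ is its only open group.

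Consider such a sample, with highest clock level $y$. Any solution has $\sigma-\theta_j\le0$, so \eqref{cond} must hold for group $j$. Conversely, suppose it holds. Put $z=\ell_j/M$, $\theta_j=y$, and $\theta_i=0$ for $i\ne j$. Since $y>1$, this model satisfies the sample, the whole cap, and {\em every point of every other group}.

It follows that regular feasible samples have probability $b\,\Phi_t$, where $b=\Theta((1-q)^L)$ does not depend on $t$. We claim that the other feasible samples have probability $o(b\,\Phi_t)$.
\begin{itemize}
\item For samples that miss the cap or the clock, this follows from Lemma \ref{clock}.
\item A sample that meets the clock and has no open group is infeasible.
\item Suppose a sample meets the cap, has highest clock level $y$, and has at least two open groups. Feasibility requires $\sum_j(u_j+1)\ge y$. This negative binomial tail has probability $O(n^m(1-q)^y)=O(n^mF(y))$, independently of the locks. Such samples contribute $O(n^m(1-q)^{2L}\Phi_t)=o(b\,\Phi_t)$.
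\end{itemize}
Hence $P(W_t)=(1+o(1))\,b\,\Phi_t$, and clock point $t$ has gain at least $g-o(1)$.

Adding a point of group $j$ can make a regular feasible sample infeasible only if the sample has type $j$. By symmetry and \eqref{gain}, such a point has gain at most $1+\lambda/m+o(1)$. Cap points have gain $1+o(1)$.

Finally, a clock point $s>t$ has strictly smaller gain than point $t$. Indeed, replacing point $t$ by point $s$ in a sample preserves feasibility. Since $F(y_s)>F(y_t)$, it also makes some infeasible sample feasible. So for large $n$ the algorithm deletes clock point $t$.

Deleting group $1$ makes the full data feasible, so $k\le n+o(n)$.

\subsubsection{The End of the Run and Local Expansion}

\begin{proof}[Proof of Theorem \ref{ratio}]
In both constructions the algorithm deletes only clock points until $O(n^{2/3})$ of them remain. At that moment, deleting the rest of the clock and all dial points would leave a feasible set, with solution $\theta=0$, $z=1$. So $\tau=O(n^{2/3})$. By Theorem \ref{both}, the run ends after $h=O(n^{2/3})$ further deletions.

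The remaining set thus contains a cap point and, from each ruler, a point of level at most $h$. Any solution has $\sigma\le m(h+1)$. The clock levels are distinct positive multiples of $1/M$, so even after local expansion at most $Mm(h+1)=o(n)$ clock points are present. The loss is at least
\[
T-o(n)\ge\Big(\frac{\ln(1+\lambda)}{\ln g'}-o(1)\Big)n.
\]
We have $k\le n+o(n)$, and $k\to\infty$ by Theorem \ref{both}. Hence the asymptotic ratio is at least $\ln(1+\lambda)/\ln g'$. Let $g'$ decrease to $1+\lambda/m$ for the First Algorithm, and to $1/(1-q^m)$ for the Second.
\end{proof}

\begin{corollary}
For $q=1/2$, the asymptotic ratio is $p\ln2+O(1)$ for the First Algorithm. For the Second Algorithm it lies between $(2^{p-1}-1)\ln2$ and $2^{p+1}\ln2$.
\end{corollary}

\begin{example}
The synthetic experiments of \cite{suter} have $p=8$. At $q=1/2$, the asymptotic ratio of the First Algorithm lies between $5.19$ and $6.58$, and that of the Second between $88$ and $355$. Deleting whole bases has ratio at most $9$.
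\end{example}

\section{Conclusion}

Deleting a point of largest influence greedily raises the probability that a random subset is feasible. This view gives guarantees without any ideal structure in the data, and it measures what the two economies of \cite{suter} can cost.
\begin{enumerate}
\item With fixed bias, the First Algorithm is a constant factor approximation for the number of outliers. Its asymptotic ratio is below $p+1$, and equals $p\ln2+O(1)$ for uniform sampling.
\item Lowering the bias until a sample holds $qk<1$ outliers on average raises the worst-case ratio to $(p-1)\ln(1/(qk))$, to leading order. A bias of at least $1/k$ avoids this term.
\item Restricting attention to the basis changes the dependence on $p$ from linear to exponential. Combined with $q=(p+3)/N$, it can lose all but $p+1$ points of data that have only two outliers.
\end{enumerate}

For fixed $q$ we have not found the exact constants: Theorem \ref{ratio} leaves the gap between the indices $p-1$ and $p+1$. We have also not analysed the error from estimating influences by sampling. The lower bounds use adversarial data, so they do not contradict the favourable experiments in \cite{suter,tennakoon}. They do show that more accurate estimates alone cannot remove these failures.

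\end{document}
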